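# Computing Signed M-Stationary Points of Affine Programs with Vanishing Constraints is PLS^PPAD-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** The M-stationarity conditions for a mathematical program with vanishing constraints (MPVC) give up the nonnegativity of one multiplier at each biactive constraint. It is known that this sign can be restored without strengthening the constraint qualification. We determine the computational price of restoring it. Consider programs with affine rational data whose ordinary inequality constraints define a bounded set, and for which a feasible point is given. Finding an M-stationary point is then a problem in the local search class PLS. We prove that finding one with the sign restored is complete for $\mathrm{PLS}^{\mathrm{PPAD}}$, that is, for local search in which every step may solve a Brouwer fixed point problem. Hardness persists if no multipliers have to be returned, an M-stationary point is supplied, and the MPVC versions of the Slater and Mangasarian-Fromovitz conditions hold. The result extends to further sign conditions and has a counterpart for complementarity constraints.

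**Key Words:** Vanishing constraints, M-stationarity, Constraint qualifications, Total search problems, PLS, PPAD

**Mathematics Subject Classification:** 90C30, 90C33, 90C60, 68Q17

## 1 Introduction

This paper is about the *mathematical program with vanishing constraints*

$$
\begin{array}{ll}
\min & f(x)\\
\text{s.t.} & g_i(x)\le 0 \quad (i=1,\dots,m),\\
& H_i(x)\ge 0,\quad G_i(x)H_i(x)\le 0\quad (i=1,\dots,l),
\end{array}\tag{1}
$$

introduced by Achtziger and Kanzow [1] as a model in topology optimization. Its stationarity concepts differ only at the *biactive* indices, where $G_i(x)=H_i(x)=0$. At such an index the KKT conditions require $\eta_i^G=0$ and $\eta_i^H\ge0$ of the corresponding multipliers. This can fail at a minimizer even for affine data.

Hoheisel and Kanzow [10] proved that a weak Guignard-type condition, MPVC-GCQ, still guarantees *M-stationarity*, which requires $\eta_i^G\ge0$ and $\eta_i^G\eta_i^H=0$. They regard this as a small loss compared with the KKT conditions. Part of the loss is the sign of $\eta_i^H$, and this part can be avoided. Under MPVC-GCQ, a local minimizer has multipliers with

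$$
\eta_i^G\ge0,\qquad \eta_i^H\ge0,\qquad \eta_i^G\eta_i^H=0\qquad\text{at all biactive indices.}\tag{2}
$$

We call this *signed M-stationarity*. Necessary conditions of this type are due to Harder [9], who derived them from the Poincaré-Miranda theorem.

It is natural to ask whether an algorithm can keep the sign as well. For affine constraints and a strictly convex quadratic objective, Benko and Gfrerer [2] reach M-stationary points, and even $\mathcal Q_M$-stationary ones, by a descent method that solves a few convex subproblems per step. For linear programs with complementarity constraints, the randomized methods in [11] reach local minimizers, but they sample from exponentially many branches. On the side of lower bounds, computing KKT points of quadratic programs is complete for $\mathrm{PLS}\cap\mathrm{PPAD}$ [6], and computing approximate second order stationary points under constraints is PLS-complete [13]. Both problems stay within ordinary local search.

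We show that condition (2) leads to a larger class. For affine rational data, a bounded set $\{g\le0\}$ and a given feasible point, computing a signed M-stationary point is complete for $\mathrm{PLS}^{\mathrm{PPAD}}$. Oracle classes of this kind were defined by Ghentiyala and Li [7]. We do not know of an earlier complete problem for this class whose input contains no circuit.

In particular, the problem is not in PLS unless $\mathrm{PPAD}\subseteq\mathrm{PLS}$, and not in PPAD unless $\mathrm{PLS}\subseteq\mathrm{PPAD}$. Both inclusions are false in the black-box model, see [8]. The hard instances satisfy every MPVC-tailored constraint qualification of [10] except MPVC-LICQ.

The reduction has to simulate a possibly exponential number of adaptive oracle calls. Their answers cannot be stored in multipliers, since the search ends as soon as multipliers with (2) exist. We therefore construct points at which no such multipliers exist, and at which every way of descending reveals a Nash equilibrium of a prescribed game.

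Section 2 collects the definitions. The upper bound is proved in Section 3 and the hardness result in Section 4. Section 5 treats other sign conditions and complementarity constraints, and Section 6 contains concluding comments.

Notation: $e$ is the vector of all ones, and $a_+:=\max\{a,0\}$ is taken componentwise. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. $\mathrm{LCP}(M,r)$ is the problem of finding $u\ge0$ with $Mu+r\ge0$ and $u^T(Mu+r)=0$. Numbers are encoded in binary, and "compute" means "compute in polynomial time" in all reductions.

## 2 Preliminaries

From now on, all functions in (1) are affine with rational coefficients. Equations may be included as pairs of inequalities. We put $P:=\{x\mid g(x)\le0\}$. An *instance* is such a program with bounded $P$, together with a rational feasible point $x^0$.

At a feasible point $x$ we use the index sets $I_{+0},I_{+-},I_{0+},I_{00},I_{0-}$ of [10], whose subscripts are the signs of $H_i(x)$ and $G_i(x)$ in this order. Let $\Lambda(x)$ be the polyhedron of all $(\lambda,\eta^G,\eta^H)$ with

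$$
\begin{gathered}
\nabla f+\sum_i\lambda_i\nabla g_i-\sum_i\eta_i^H\nabla H_i+\sum_i\eta_i^G\nabla G_i=0,\\
\lambda\ge0,\qquad \eta^G\ge0,\qquad \eta_i^H\ge0\ \ (i\in I_{0-}),\\
\lambda_ig_i(x)=0,\qquad \eta_i^GG_i(x)=0,\qquad \eta_i^HH_i(x)=0\qquad\text{for all } i .
\end{gathered}
$$

By linear programming duality, a vector $\lambda$ as required here exists if and only if $x$ minimizes over $P$ the affine function

$$
\mathcal L:=f-\sum_i\eta_i^HH_i+\sum_i\eta_i^GG_i. \tag{3}
$$

**Definition 2.1** *Let $\Sigma\subseteq\mathbb R^2$ be a cone. A feasible point $x$ is* $\Sigma$-stationary *if some element of $\Lambda(x)$ satisfies $(\eta_i^G,\eta_i^H)\in\Sigma$ for all $i\in I_{00}$. The problem* $\mathrm{STAT}(\Sigma)$ *asks for such a point and such multipliers for a given instance.*

The KKT conditions, M-stationarity and T-stationarity [4] correspond to

$$
\Sigma_S:=\{0\}\times\mathbb R_+,\qquad \Sigma_M:=\{(u,v)\mid u\ge0,\ uv=0\},\qquad \Sigma_T:=\{(u,v)\mid u\ge0,\ uv\le0\}.
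$$

For rational $\kappa\ge0$, put $\Sigma_\kappa:=\Sigma_S\cup\mathbb R_+(1,-\kappa)$. Signed M-stationarity is $\Sigma_0$-stationarity.

**Example 2.2** For $c\ge0$, minimize $-x_1+cx_2$ subject to $-x_2\le0$ and one vanishing constraint with $H=x_1$ and $G=x_1-x_2$. At the origin the multipliers are described by $\eta^G-\eta^H=1$ and $0\le\eta^G\le c$. Thus the origin is always M-stationary and never a KKT point. It is signed M-stationary exactly if $c\ge1$, which is exactly when it is a local minimizer. $\Diamond$

We need two constraint qualifications from [10].

**Definition 2.3** *(a)* MPVC-SCQ *holds if some point $\hat x$ satisfies $g(\hat x)<0$, $G(\hat x)\le0$ and $H(\hat x)=0$.*

*(b)* MPVC-MFCQ *holds at a feasible point $x$ if the gradients $\nabla H_i$ $(i\in I_{0+}\cup I_{00})$ are linearly independent and some vector $d$ orthogonal to them satisfies $\nabla g_i^Td<0$ for the active $g_i$, $\nabla H_i^Td>0$ for $i\in I_{0-}$, and $\nabla G_i^Td<0$ for $i\in I_{+0}\cup I_{00}$.*

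All reductions are polynomial-time many-one reductions between search problems. The class PPAD [16] consists of the problems reducible to END-OF-LINE. We use two facts about it.

- Finding a symmetric Nash equilibrium of a symmetric two-player game is PPAD-hard [3, 17].
- Let a self-map $\Phi$ of a cube be computable in polynomial time and have a Lipschitz constant of polynomial bit length. Then finding $t$ with $\|\Phi(t)-t\|_\infty\le\varepsilon$, for $\varepsilon>0$ given in binary, is in PPAD [5, Proposition 2.2].

**Definition 2.4** ([7]) $\mathrm{PLS}^{\mathrm{PPAD}}$ *is the class of search problems reducible to the following one. The input is a Boolean circuit, possibly with oracle gates for END-OF-LINE, which maps a node $p$ (a bit string) to a successor node $S(p)$ and an integer $V(p)\ge0$. A solution consists of a node $p$ and a table of correct oracle answers, with one answer per listed query. The table must suffice to evaluate the circuit at $p$ and at $S(p)$, and these evaluations must give*

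$$
S(p)\ne p\quad\text{and}\quad\big[\,S(S(p))=S(p)\ \text{ or }\ V(S(p))\le V(p)\,\big].
$$

*To enforce the usual requirement $S(0)\ne0$, the outcome $p=0=S(0)$ is accepted as well.*

Without oracle gates one obtains PLS [12]. The class $\mathrm{PLS}^{\mathrm{PPAD}}$ contains both PLS and PPAD.

For a family of linear programs of polynomially bounded encoding length, one can compute an integer $\Delta$ with the following properties [18, Chapter 10]. Every finite optimal value is a fraction whose numerator and denominator have modulus at most $\Delta$. The coordinates of every vertex have modulus at most $\Delta$ and a common denominator at most $\Delta$. We call such a $\Delta$ an *LP bound*. In particular, a nonzero optimal value has modulus at least $1/\Delta$.

We also use the estimate behind lexicographic perturbation.

**Lemma 2.5** *Let $\sigma\neq0$ be an integer vector with $\|\sigma\|_\infty\le R$. If $0<\theta\le1/(8R)$ and $\theta^i/2\le\varepsilon_i\le\theta^i$ for $i=1,2,\dots$, then $\varepsilon^T\sigma$ is not an integer.*

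**Proof.** We have $|\varepsilon^T\sigma|\le2R\theta<1$. If $i$ is the first index with $\sigma_i\ne0$, then $|\varepsilon^T\sigma|\ge\theta^i/2-2R\theta^{i+1}>0$. $\square$

## 3 An Upper Bound

The feasible set of (1) is the union of the *branches*

$$
X_J:=\{x\in P\mid H_i(x)\ge0,\ G_i(x)\le0\ (i\in J),\ \ H_i(x)=0\ (i\notin J)\},\qquad J\subseteq\{1,\dots,l\}.
$$

For a nonempty branch, let $f_J$ be the minimum of $f$ over $X_J$. The following lemma is an effective version of the fixed point argument in [9].

**Lemma 3.1** *Fix a rational $\kappa\ge0$. The following problem is in PPAD: given an instance and a rational feasible point $x$, find either multipliers showing that $x$ is $\Sigma_\kappa$-stationary, or a set $J$ with $x\in X_J$ and $f_J<f(x)$.*

**Proof.** For $\beta\subseteq I_{00}$ let $J(\beta):=\beta\cup I_{+0}\cup I_{+-}\cup I_{0-}$, so that $x\in X_{J(\beta)}$. Call $\beta$ *good* if $f_{J(\beta)}=f(x)$. For good $\beta$, linear programming computes an element $\pi(\beta)\in\Lambda(x)$ with

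$$
\eta_i^H\ge0\quad(i\in\beta),\qquad \eta_i^G=0\quad(i\in I_{00}\setminus\beta).\tag{4}
$$

For all other $\beta$ put $\pi(\beta):=0$. For $t\in[0,1]^{I_{00}}$ define

$$
\beta_\tau(t):=\{i\mid t_i>\tau\},\qquad \big(\lambda(t),\eta^G(t),\eta^H(t)\big):=\int_0^1\pi(\beta_\tau(t))\,d\tau .
$$

Let $\rho_i(t):=\eta_i^H(t)+\kappa\eta_i^G(t)$ for $i\in I_{00}$, and let $\Phi(t)$ be the projection of $t-\rho(t)$ onto the cube.

The integral is a convex combination of at most $|I_{00}|+1$ vectors, so $\Phi$ can be evaluated in polynomial time. The sets $\beta_\tau(t)$ and $\beta_\tau(t')$ differ only for $\tau$ in a set of measure at most $\|t-t'\|_1$. Hence $\Phi$ has a Lipschitz constant of polynomial bit length.

Fixing the order of the coordinates of $t$ and the truncation pattern of the projection gives a polytope on which $\Phi$ is affine. Minimizing $\|\Phi(t)-t\|_\infty$ over such a polytope is a linear program of polynomial size. Let $\Delta$ be an LP bound for these programs. Finding a point with residual at most $1/(2\Delta)$ is in PPAD. The linear program of a polytope containing this point has value zero, so solving it gives an exact fixed point $t$.

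If some $\beta_\tau(t)$ with $0\le\tau<1$ is not good, we return $J(\beta_\tau(t))$. Otherwise the integral belongs to $\Lambda(x)$, and there are three cases for $i\in I_{00}$.

- If $t_i=0$, then $\rho_i(t)\ge0$, and $\eta_i^G(t)=0$ by (4).
- If $0<t_i<1$, then $\rho_i(t)=0$.
- If $t_i=1$, then $\rho_i(t)\le0$, while $\rho_i(t)\ge0$ by (4).

In each case $(\eta_i^G(t),\eta_i^H(t))\in\Sigma_\kappa$. $\square$

**Theorem 3.2** *For every rational $\kappa\ge0$, $\mathrm{STAT}(\Sigma_\kappa)$ is in $\mathrm{PLS}^{\mathrm{PPAD}}$. Moreover, $\mathrm{STAT}(\{0\}\times\mathbb R)$, and hence $\mathrm{STAT}(\Sigma_M)$, is in PLS.*

**Proof.** Let $\Delta$ be an LP bound for the branch programs. We use a start node $0$ and one node for each nonempty branch. All other bit strings are fixed by $S$. Put

$$
V(0):=0,\qquad V(J):=\lfloor\Delta^2(\Delta+1-f_J)\rfloor>0 .
$$

Distinct values $f_J$ differ by at least $\Delta^{-2}$, so $f_{J'}<f_J$ implies $V(J')>V(J)$.

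Let $S(0)$ be a branch containing $x^0$. At a node $J$, compute a minimizer of $f$ over $X_J$ and solve the problem of Lemma 3.1 there with one oracle call. Put $S(J):=J$ if multipliers are returned, and $S(J):=J'$ if a better branch $J'$ is returned.

Whenever $S(p)\ne p$, the node $S(p)$ is a nonempty branch with $V(S(p))>V(p)$. Every solution therefore satisfies $S(S(p))=S(p)$, and the oracle answer at $S(p)$ provides the multipliers.

For the second assertion, test only whether $\beta=\emptyset$ is good. This needs no oracle, and (4) gives $\eta_i^G=0$ on $I_{00}$. $\square$

The observation that this single branch suffices for M-stationarity appears in [2] and [9].

## 4 Hardness under MPVC-SCQ and MPVC-MFCQ

Throughout this section, fix an input circuit as in Definition 2.4. We first arrange that each step of the search makes only one oracle call.

**Lemma 4.1** *One can compute an integer $k$ and an ordinary Boolean circuit $\varphi$ from $\{0,1\}^k$ to the nonnegative integers with these properties.*

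*(a) Every $y$ with $\varphi(y)=0$ encodes a solution for the given circuit.*

*(b) Given $y$ with $\varphi(y)>0$, one can compute an END-OF-LINE instance, from any solution of which one can compute $y'$ with $\varphi(y')<\varphi(y)$.*

**Proof.** Let the circuit have $o$ oracle gates. Strings $y$ encode pairs $(p,T)$, where $T$ is a table of correct answers to at most $2o$ distinct queries. The *run* of $(p,T)$ evaluates the circuit at $p$ and then at $S(p)$, and it stops at the first query missing from $T$. Let $c\le2o$ be the number of oracle gates it passes. The *level* is $V(p)+1$ if the first evaluation is completed, and $0$ otherwise.

Call $(p,T)$ *admissible* if $p=0$, or if the first evaluation is completed with $S(p)\ne p$. An admissible pair has rank $1+(2o+1)\cdot\text{level}+c$. All other strings have rank $0$. Put $\varphi(y):=0$ if $y$ encodes a solution. Otherwise let $\varphi(y)$ be a fixed strict upper bound on all ranks minus the rank of $y$.

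For (b), it suffices to increase the rank of a string that is not a solution.

- If the string is not admissible, take $(0,\emptyset)$.
- If it is admissible and its run stops at a query, delete the unused entries of $T$ and add an answer to this query. Admissibility is preserved, the level does not decrease, and $c$ increases.
- If it is admissible and its run is complete, then $S(p)\ne p$, $S(S(p))\ne S(p)$ and $V(S(p))>V(p)$. Hence $(S(p),T)$ is admissible and has a higher level.

Only the second case needs the oracle. In the other two, any fixed END-OF-LINE instance will do. $\square$

The next lemma is the central step. It provides an unsolvable complementarity problem whose principal subproblems are all feasible, except possibly those whose index set spells out an improvement of $y$. For an index set $J$, let $\chi(J)\in\{0,1\}^k$ be the indicator vector of $J\cap\{1,\dots,k\}$.

**Lemma 4.2** *There is a polynomially bounded $q\ge k$ such that, given $y\in\{0,1\}^k$, one can compute $M\in\mathbb Z^{q\times q}$ and $r\in\mathbb Z^q$ with the following properties whenever $\varphi(y)>0$.*

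*(a) $\mathrm{LCP}(M,r)$ has no solution.*

*(b) If $J\subseteq\{1,\dots,q\}$ and $\varphi(\chi(J))\ge\varphi(y)$, then some $u\in[0,1]^q$ satisfies $u_i=0$ for $i\notin J$ and $(Mu+r)_i\ge0$ for $i\in J$.*

**Proof.** If $\varphi(y)=0$, take $M=0$ and $r=0$. Now let $\varphi(y)>0$.

*Step 1: A game whose equilibrium supports improve $y$.* Reduce the END-OF-LINE instance of Lemma 4.1(b) to a symmetric game. After shifting and scaling, its cost matrix $A$ is an $N\times N$ matrix of positive integers. Every solution of $\mathrm{LCP}(A,-e)$ is a positive multiple of a symmetric equilibrium strategy.

The number $R:=N!\,(\max_{i,j}A_{ij})^N$ bounds all minors of $A$ in modulus. Put

$$
\vartheta:=\frac1{8N^2R^2},\qquad b_i:=1-\vartheta^i,\qquad \gamma:=\frac{\vartheta^N}{R}.
$$

Let $z$ solve $\mathrm{LCP}(A,-b)$ and have support $Z$. Then $Z\neq\emptyset$ and $A_{ZZ}z_Z=b_Z$. If $A_{ZZ}$ were singular, it would have an integer left null vector $\sigma\ne0$ with $\|\sigma\|_\infty\le R$. Then $\sigma^Tb_Z=0$, so $\sum_{i\in Z}\sigma_i\vartheta^i$ would be an integer, contrary to Lemma 2.5. Thus $D:=|\det A_{ZZ}|$ lies in $[1,R]$, and Cramer's rule gives $z_i\ge\gamma$ for $i\in Z$.

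Define $z^0$ by $z^0_Z:=A_{ZZ}^{-1}e$ and by zero outside $Z$. The entries of $z^0$ and $Az^0-e$ are integer multiples of $1/D$. They differ from the nonnegative entries of $z$ and $Az-b$ by at most $N^2R^2\vartheta/D+\vartheta<1/D$. Hence they are nonnegative, and $z^0$ solves $\mathrm{LCP}(A,-e)$.

So $Z$ alone determines an improvement of $y$ in polynomial time. We can therefore compute a Boolean circuit $C_1$ such that $\varphi(C_1(a))<\varphi(y)$ whenever $a$ is the indicator vector of the zero set of a solution of $\mathrm{LCP}(A,-b)$. Let $C_2$ be a circuit with $C_2(y')=1$ if and only if $\varphi(y')<\varphi(y)$.

*Step 2: Circuits as complementarity conditions.* Writing maximum gates as complementarity conditions is a familiar device, see [15]. Here we also need to control what happens when gates are switched off.

By De Morgan's laws, we may assume that both circuits consist of AND and OR gates applied to constants and input literals. Each literal and gate receives an affine function as its *value*. The literals of an input variable $a_i$ have the values $a_i$ and $1-a_i$. A gate whose arguments have values $\alpha,\alpha'$ receives a new variable $\upsilon$ and an affine function $\ell$:

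$$
\text{AND:}\quad \ell:=\alpha+\alpha'-1,\ \text{ value }\upsilon;\qquad\qquad \text{OR:}\quad \ell:=\alpha'-\alpha,\ \text{ value }\alpha+\upsilon .
$$

For Boolean inputs, induction over the gates shows two things.

- (G1) If $\upsilon=\ell_+$ at every gate, then all values are the true Boolean values.
- (G2) If $\upsilon\in\{0,\ell_+\}$ at every gate, then all gate variables and values lie in $\{0,1\}$, and no value exceeds the true one.

We define $M$ and $r$ by listing each variable with its row of $Mu+r$.

| variable | row |
|---|---|
| $z_i$ $(i\le N)$ | $(Az-b)_i$ |
| $a_i$ $(i\le N)$ | $a_i-(1-z_i/\gamma)$ |
| $\upsilon$ for each gate of $C_1$, with input $a$ | $\upsilon-\ell$ |
| $u_j$ $(j\le k)$ | $u_j-(\text{value of output } j\text{ of }C_1)$ |
| $\upsilon$ for each gate of $C_2$, with input $(u_1,\dots,u_k)$ | $\upsilon-\ell$ |
| $u_*$ | $-(\text{value of the output of }C_2)$ |

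Number the variables so that $u_1,\dots,u_k$ come first, and clear denominators in each row. Add unused variables with zero rows so that $q$ does not depend on $y$.

*Step 3: Verification.* A variable $\upsilon\geq 0$ is complementary to the row $\upsilon-\ell\geq 0$ exactly if $\upsilon=\ell_+$. In a solution of $\mathrm{LCP}(M,r)$, the vector $z$ would solve $\mathrm{LCP}(A,-b)$, and $a=(e-z/\gamma)_+$ would indicate its zero set. By (G1), we would have $(u_1,\dots,u_k)=C_1(a)$, and the output of $C_2$ would have value $1$. The row of $u_*$ would then be negative. This proves (a).

For (b), set $u_*$ and all variables outside $J$ to zero. Set those $z_i,a_i,u_j$ that belong to $J$ to one. Set the gate variables in $J$ to $\ell_+$, in the order of the gates.

For $z_i$ in $J$ the row is nonnegative because $A_{ii}\ge1\ge b_i$. The rows of the $a_i$ and gate variables in $J$ are nonnegative by construction, and those of the $u_j$ in $J$ by (G2). Finally, $(u_1,\dots,u_k)=\chi(J)$ and $C_2(\chi(J))=0$. So the row of $u_*$ is zero by (G2). $\square$

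We now pass from multipliers to primal variables. For $w=(d,h)\in\mathbb R^q\times\mathbb R^q$, and with $M,r$ belonging to $y$, let

$$
\psi_y(w):=r^Td+e^T(M^Td-h)_+ .
$$

A *sign box* is a product of $2q$ sets, each equal to $\{0\}$, $[0,1]$ or $[-1,0]$. Compute an integer $\Delta$, independent of $y$, with these properties.

- (D1) $\Delta\ge1+\|M\|_\infty$ and $\Delta\ge\|r\|_\infty$.
- (D2) For every sign box $B$, each vertex of $Q_B:=\{(w,t)\mid w\in B,\ t\ge0,\ t\ge M^Td-h\}$ has a common denominator at most $\Delta$.
- (D3) If $\varphi(y)>0$ and $\|r'-r\|_\infty<1/\Delta$, then $\mathrm{LCP}(M,r')$ has no solution.

To obtain (D3), take an LP bound for the programs that minimize $\|v-Mu-r\|_\infty$ over $u,v\ge0$ with $u_i=0$ $(i\notin J)$ and $v_i=0$ $(i\in J)$. Their optimal values are positive by Lemma 4.2(a). Put

$$
\theta:=\frac1{8\Delta^2},\qquad \Gamma_y(w):=\psi_y(w)+\sum_{i=1}^{2q}\theta^i|w_i| .
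$$

**Lemma 4.3** *Let $\varphi(y)>0$, and let $\zeta,u,v\in\mathbb R^q$ with $0\le\zeta_i\le\theta^{2q}/2$. Suppose that $w^*=(d^*,h^*)$ minimizes*

$$
\Gamma_y(w)-\zeta^Td-v^Td+u^Th\tag{5}
$$

*over $[-1,1]^{2q}$. Suppose also that, for all $i$,*

$$
d_i^*\ge0,\qquad d_i^*h_i^*\le0,\qquad v_id_i^*=u_ih_i^*=0,
$$

*and that $((u_i)_+,v_i)\in\Sigma_0$ whenever $d_i^*=h_i^*=0$. Then the support $J$ of $d^*$ satisfies $\varphi(\chi(J))<\varphi(y)$, and $d_i^*\ge1/\Delta$ for all $i\in J$.*

**Proof.** Suppose first that $w^*=0$. Then zero is a subgradient of (5) at the origin. Hence there is $u'\in[0,1]^q$ with

$$
\|v-r-Mu'\|_\infty\le2\theta,\qquad \|u-u'\|_\infty\le\theta .
$$

Since $u'\ge0$, also $\|u_+-u'\|_\infty\le\theta$. The vector $u_+$ solves $\mathrm{LCP}(M,r')$ for $r':=v-Mu_+$, and $\|r'-r\|_\infty\le2\Delta\theta<1/\Delta$ by (D1). This contradicts (D3), so $w^*\ne0$.

Let $B$ be the smallest sign box containing $w^*$. The last two terms of (5) vanish on $B$, so (5) there equals

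$$
\psi_y(w)+\sum_i\varepsilon_i|w_i|\qquad\text{with }\ \theta^i/2\le\varepsilon_i\le\theta^i .
$$

Minimizing this function over $B$ is a linear program over $Q_B$. At an optimum, $t=(M^Td-h)_+$, so the optimal face is bounded.

Suppose that there are two optimal vertices, with first components $w\ne w'$ and denominators $D,D'\le\Delta$. Then $\sigma:=DD'(|w|-|w'|)$ is a nonzero integer vector with $\|\sigma\|_\infty\le\Delta^2$, and

$$
\varepsilon^T\sigma=\psi_y(DD'w')-\psi_y(DD'w)\in\mathbb Z .
$$

This contradicts Lemma 2.5. Hence $w^*$ is the unique minimizer on $B$ and comes from a vertex. By (D2), $d_i^*\ge1/\Delta$ for $i\in J$. Comparison with $0\in B$ gives $\psi_y(w^*)<0$.

Finally, assume $\varphi(\chi(J))\ge\varphi(y)$ and take $\tilde u$ from Lemma 4.2(b). Since $h_i^*\le0$ on $J$, we get the contradiction

$$
\psi_y(w^*)\ge r^Td^*+\tilde u^T(M^Td^*-h^*)=(M\tilde u+r)^Td^*-\tilde u^Th^*\ge0 .\qquad\square
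$$

Next, $y$ has to become a continuous variable. A *convex circuit* with input $\xi$ is a sequence of gates $c_j=\max\{\alpha_j,\alpha_j'\}$, where $\alpha_j,\alpha_j'$ are rational affine functions of $(\xi,c_1,\dots,c_{j-1})$ with nonnegative coefficients on $c_1,\dots,c_{j-1}$. Its last gate is a convex function of $\xi$.

**Lemma 4.4** *Let $W:=11q^2\Delta$. One can compute a convex circuit for a function $\Psi$ with*

$$
\Psi(y,w)=W\varphi(y)+\Gamma_y(w)\qquad\text{for all } y\in\{0,1\}^k,\ w\in[-1,1]^{2q},
$$

*and an integer $L\geq 1$ that is a Lipschitz constant of $\Psi$ in each single coordinate.*

**Proof.** Write a Boolean circuit with AND and OR gates over the literals $y_j,1-y_j$, and replace these gates by $\max\{\alpha+\alpha'-1,0\}$ and $\max\{\alpha,\alpha'\}$. The result is a convex circuit that is correct on Boolean inputs. Do this for the binary digits of the nonnegative integers $\varphi(y)$, $M_{ij}+\Delta$ and $r_i+\Delta$, and for the negations of these digits.

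For a digit $b$ with negation $\bar b$, and for $|d_i|\le1$, we have

$$
b\,d_i=\max\{d_i+b-1,\ \bar b-1\}.
$$

Thus each of $M_{ij}d_i$ and $r_id_i$ is a nonnegative combination of gates plus the linear term $-\Delta d_i$. The remaining operations in $W\varphi+\Gamma_y$ are maxima and nonnegative combinations. A Lipschitz constant of polynomial bit length is obtained gate by gate. $\square$

We now use two copies of the search state, each of which can write an improvement into the other. This arrangement, with weights of very different sizes, is borrowed from PLS-hardness proofs such as [14]. Put

$$
\mu:=\frac{\theta^{2q}}{12\Delta},\qquad K:=L+1,\qquad \delta:=\frac{\mu}{K+L}.
$$

For $\xi=(y^1,y^2,w^1,w^2)\in\Xi:=[0,1]^{2k}\times[-1,1]^{4q}$ and $\nu=1,2$, let

$$
F_\nu(\xi):=\Psi(y^\nu,w^\nu)+\sum_{j=1}^k\min\{Ky_j^\nu,\ K(1-y_j^\nu)\}+\sum_{j=1}^k\min\{\mu y_j^{3-\nu},\ \mu(4-y_j^{3-\nu}-6\Delta d_j^\nu)\}.\tag{6}
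$$

On $\Xi$ we have $|\Gamma_y|\le4q^2\Delta$ for Boolean $y$, and the last sum has modulus at most $1$. Hence

$$
|F_\nu(\xi)-W\varphi(y^\nu)|\le5q^2\Delta\qquad\text{if } y^\nu\in\{0,1\}^k.\tag{7}
$$

The hard program minimizes $\min\{F_1,F_2\}+\delta(F_1+F_2)$ over $\Xi$, with a vanishing constraint $H=d_i^\nu$, $G=h_i^\nu$ for all $i$ and $\nu$. We bring it into the affine form (1) as follows.

1. Each gate in the two copies of $\Psi$ becomes a variable $c_j$ with constraints $c_j\ge\alpha_j$ and $c_j\ge\alpha_j'$. In $F_\nu$, we replace $\Psi$ by the variable $c^\nu$ of the last gate.
2. Each term $\min\{\alpha,\alpha'\}$ in (6) is replaced by $\alpha'-s$. Here $s$ is a new variable with the vanishing constraint
$$
H=s,\qquad G=s-(\alpha'-\alpha).\tag{8}
$$
This turns $F_\nu$ into an affine function $E_\nu$.
3. The term $\min\{E_1,E_2\}$ is treated in the same way, with a variable $s_0$. The objective is $f:=E_2-s_0+\delta(E_1+E_2)$.

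Define $x^0$ by $y^\nu=e/4$, $d^\nu=0$, $h^\nu=-e/2$, with all variables $s$ and $s_0$ equal to zero. Set successively $c_j:=\max\{\alpha_j,\alpha_j'\}+1$, and then increase $c^2$ so that $E_2>E_1$.

It remains to make $P$ bounded. Add the constraints $c_j\le U$, where $U$ exceeds all gate variables at $x^0$ and all true gate values on $\Xi$. For each variable $s$, and last for $s_0$, add $-1\le s\le U_s$, where $U_s$ exceeds $|\alpha'-\alpha|$ under the bounds already imposed. Feasible points satisfy $0\le s\le(\alpha'-\alpha)_+$, so the bounds on $s$ are never active.

Call the resulting instance $\Pi$. It is computed in polynomial time.

**Lemma 4.5** *The instance $\Pi$ satisfies MPVC-SCQ with $\hat x=x^0$, and MPVC-MFCQ holds at all of its feasible points. Moreover, one can compute an M-stationary point $\bar x$ of $\Pi$.*

**Proof.** At $x^0$ we have $\alpha'>\alpha$ in every constraint (8). Hence $g(x^0)<0$, $G(x^0)<0$ and $H(x^0)=0$.

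The functions $H_i$ are distinct coordinates, so their gradients are linearly independent. Given a feasible $x$, obtain $\tilde x$ from $x^0$ by slightly increasing the coordinates $H_i$ with $i\in I_{0-}$. Then $\tilde x-x$ is a vector as required in Definition 2.3(b).

For $\bar x$, take $\xi=0$, the true gate values, and $s=\alpha'-\alpha$ in every constraint (8). These values of $s$ are nonnegative, and $s_0=0$ because $E_1=E_2$. Put $\omega_1:=1+\delta$ and $\omega_2:=\delta$, and let $r$ belong to $y=0$.

Choose $(\eta^G,\eta^H)$ to be $(1,0)$ for $s_0$, $(\omega_\nu,0)$ for the variables $s$ of $E_\nu$, and $(0,\omega_\nu r_i)$ for the pair $d_i^\nu,h_i^\nu$. Then (3) becomes

$$
\mathcal L=\sum_\nu\omega_\nu\big(c^\nu+Ke^Ty^\nu+\mu e^Ty^{3-\nu}-r^Td^\nu\big).
$$

On $P$ we have $c^\nu\ge\Psi(y^\nu,w^\nu)\ge W\varphi(0)+r^Td^\nu-Le^Ty^\nu$. Hence $\bar x$ minimizes $\mathcal L$ over $P$ and is M-stationary. $\square$

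**Lemma 4.6** *At every signed M-stationary point of $\Pi$, one of $y^1,y^2$ is a Boolean vector at which $\varphi$ vanishes.*

**Proof.** Let $x^*$ be such a point, with component $\xi^*\in\Xi$. It minimizes the corresponding function $\mathcal L$ over $P$. The bounds on the variables $s$ and $s_0$ are inactive, so their coefficients in $\mathcal L$ vanish.

*Step 1: Each minimum is replaced by one active piece.* Suppose that $s$ enters $\mathcal L$ through

$$
\omega(\alpha'-s)-\eta^Hs+\eta^G(s-\alpha'+\alpha)\qquad\text{with }\omega>0.\tag{9}
$$

Then $\eta^G-\eta^H=\omega$.

If $G(x^*)=0$ in (8), then $\eta^H\ge0$, hence $\eta^G>0$, and hence $\eta^H=0$. So (9) equals $\omega\alpha$, and $s=\alpha'-\alpha\ge0$ at $x^*$.

If $G(x^*)\ne0$, then $\eta^G=0$ and $\eta^H=-\omega<0$, which is possible only for an index in $I_{0+}$. So (9) equals $\omega\alpha'$, and $s=0$ and $\alpha'<\alpha$ at $x^*$.

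In both cases, (9) is $\omega$ times a piece that attains $\min\{\alpha,\alpha'\}$ at $x^*$, and $\alpha'-s$ equals this minimum at $x^*$.

Apply this first to $s_0$, with $\omega=1$. The rest of the proof is symmetric in the two copies, so we may assume that $E_1$ is selected. Then $E_1(x^*)\le E_2(x^*)$, and $E_1,E_2$ enter $\mathcal L$ with the weights $\omega_1=1+\delta$ and $\omega_2=\delta$. Applying the argument to all other variables $s$ gives

$$
\mathcal L=\sum_\nu\omega_\nu\big(c^\nu+\ell_\nu(\xi)-(v^\nu)^Td^\nu+(u^\nu)^Th^\nu\big).
$$

Here $\ell_\nu$ is the sum of the selected pieces in (6), and $(u_i^\nu,v_i^\nu)$ is the multiplier pair $(\eta^G,\eta^H)$ of $d_i^\nu,h_i^\nu$ divided by $\omega_\nu$.

For fixed $\xi$, the least value of $c^\nu$ on $P$ is $\Psi(y^\nu,w^\nu)$. It is attained for both copies by the true gate values. Therefore $E_\nu(x^*)=F_\nu(\xi^*)$, which gives

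$$
F_1(\xi^*)\le F_2(\xi^*).\tag{10}
$$

Moreover, $\xi^*$ minimizes over $\Xi$ the function

$$
\sum_\nu\omega_\nu\big(\Psi(y^\nu,w^\nu)+\ell_\nu(\xi)-(v^\nu)^Td^\nu+(u^\nu)^Th^\nu\big).\tag{11}
$$

*Step 2: Both states are Boolean.* The coefficient of $y_j^1$ is $\pm K$ in $\ell_1$ and $\pm\mu$ in $\ell_2$. Since $(1+\delta)(K-L)>\delta\mu$, the function (11) is strictly monotone in $y_j^1$. So $y^1\in\{0,1\}^k$ at $\xi^*$.

The coefficient of $y_j^2$ in $\omega_1\ell_1$ is $\pm(1+\delta)\mu$. The other terms of (11) have Lipschitz constant at most $\delta(K+L)=\mu$ in this variable. Hence $y_j^2=0$ if the piece $\mu y_j^2$ was selected in $F_1$, and $y_j^2=1$ if the other piece was selected.

*Step 3: The first state is a solution.* Assume $\varphi(y^1)>0$. As a function of $w^1$, (11) is a constant plus a positive multiple of (5), with $y=y^1$ and $\zeta_j\in\{0,6\Delta\mu\}=\{0,\theta^{2q}/2\}$. So Lemma 4.3 applies to the support $J$ of $d^1$.

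Let $j\le k$. If $j\notin J$, then $4-y_j^2-6\Delta d_j^1\ge3>y_j^2$. The first piece is selected, and $y_j^2=0$. If $j\in J$, then $d_j^1\ge1/\Delta$ and $4-y_j^2-6\Delta d_j^1\le-2$. The second piece is selected, and $y_j^2=1$.

Thus $y^2=\chi(J)$ and $\varphi(y^2)\le\varphi(y^1)-1$. By (7),

$$
F_2(\xi^*)-F_1(\xi^*)\le-W+10q^2\Delta<0,
$$

which contradicts (10). $\square$

Together, these lemmas give the main result.

**Theorem 4.7** *For MPVCs with affine rational data, bounded $P$ and a given feasible point, computing a signed M-stationary point with its multipliers is $\mathrm{PLS}^{\mathrm{PPAD}}$-complete. The problem remains $\mathrm{PLS}^{\mathrm{PPAD}}$-hard if all of the following hold at once:*

*(a) only the point has to be returned;*

*(b) MPVC-SCQ holds, and a Slater point is given;*

*(c) MPVC-MFCQ holds at every feasible point;*

*(d) an M-stationary point is given.*

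**Proof.** Membership is Theorem 3.2 with $\kappa=0$. By Lemmas 4.6 and 4.1(a), a solution for the given circuit can be read off from any signed M-stationary point of $\Pi$. Lemma 4.5 gives (b), (c) and (d). $\square$

## 5 Further Stationarity Conditions

Theorem 4.7 does not depend on the exact shape of $\Sigma_0$. Among the polyhedral sign conditions between the KKT conditions and T-stationarity, what matters is whether the negative $\eta^H$-axis is allowed.

**Theorem 5.1** *Let $\Sigma$ be a fixed finite union of rational polyhedral cones with $\Sigma_S\subsetneq\Sigma\subseteq\Sigma_T$.*

*(a) If $(0,-1)\in\Sigma$, then $\mathrm{STAT}(\Sigma)$ is in PLS.*

*(b) If $(0,-1)\notin\Sigma$, then $\mathrm{STAT}(\Sigma)$ is $\mathrm{PLS}^{\mathrm{PPAD}}$-complete, and hardness holds under (a)–(d) of Theorem 4.7.*

**Proof.** In case (a), $\Sigma$ contains $\{0\}\times\mathbb R$. In case (b), it contains $\Sigma_\kappa$ for some rational $\kappa\ge0$. Both upper bounds therefore follow from Theorem 3.2.

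In case (b), closedness of $\Sigma$ gives an integer $C\ge1$ with

$$
\Sigma\subseteq\Sigma_S\cup\{(u,v)\mid -Cu\le v\le0\}.
$$

Consider the instance $\Pi$. By MPVC-MFCQ, every $\Lambda(x)$ is bounded. Indeed, multiplying the equation of a recession direction by the vector from Definition 2.3(b) shows that its sign-constrained components vanish. Linear independence then removes the others.

The description of $\Lambda(x)$ depends on $x$ only through index sets. Hence we can compute one LP bound $\Delta'$, valid for all feasible $x$ and all $\beta\subseteq I_{00}$, for the polytopes $\Lambda(x)$ and the programs

$$
\min\ \tau\quad\text{s.t.}\quad \tau\ge0,\quad(\lambda,\eta^G,\eta^H)\in\Lambda(x),\quad -\tau\le\eta_i^H\le0\ (i\in\beta),\quad (\eta_i^G,\eta_i^H)\in\Sigma_S\ (i\in I_{00}\setminus\beta).\tag{12}
$$

Multiply every $H_i$ by $\epsilon:=1/(2C\Delta'^2)$. This preserves the feasible set and the properties in Lemma 4.5, and it divides $\eta^H$ by $\epsilon$.

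Let $x$ be $\Sigma$-stationary for the scaled program. In terms of the original multipliers, each biactive pair lies in $\Sigma_S$ or satisfies

$$
0\ge\eta_i^H\ge-\epsilon C\eta_i^G\ge-\frac1{2\Delta'} .
$$

So one of the programs (12) has value below $1/\Delta'$, hence value zero. Thus $x$ is signed M-stationary for $\Pi$, and Lemma 4.6 applies. $\square$

The construction also covers mathematical programs with equilibrium constraints (MPECs), in which the vanishing constraints are replaced by $H_i\ge0$, $G_i\ge0$, $G_iH_i=0$. Use the Lagrangian $f+\lambda^Tg-(\gamma^G)^TG-(\gamma^H)^TH$, with $\lambda\ge0$ and zero multipliers for inactive constraints. At the biactive indices, require

$$
\gamma_i^G,\gamma_i^H\ge0\qquad\text{or}\qquad\gamma_i^H=0 .\tag{13}
$$

This is again a condition of the type studied in [9]. It is M-stationarity with one of the two negative half-axes removed.

**Theorem 5.2** *For MPECs with affine rational data, bounded $P$ and a given feasible point, computing a stationary point with multipliers satisfying (13) is $\mathrm{PLS}^{\mathrm{PPAD}}$-complete. Hardness holds even if only the point has to be returned.*

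**Proof.** Put $\eta^G:=-\gamma^G$ and $\eta^H:=\gamma^H$. Then (13) says that $((\eta_i^G)_+,\eta_i^H)\in\Sigma_0$.

For membership, use the branches with $H_i\ge0=G_i$ on $J$ and $G_i\ge0=H_i$ off $J$. In (4), the condition $\eta_i^G=0$ becomes $\eta_i^G\le0$. With $\kappa=0$, the three cases in the proof of Lemma 3.1 give (13). The proof of Theorem 3.2 is unchanged.

For hardness, add $G_i\ge0$ to every vanishing constraint of $\Pi$, which turns it into a complementarity constraint. The point $\bar x$ of Lemma 4.5 remains feasible. In Step 1 of Lemma 4.6, the case $G(x^*)=0$ is unchanged. In the other case, feasibility gives $G(x^*)>0$ and $s=0$, with the same conclusion. The remaining multipliers enter only through Lemma 4.3, whose hypotheses cover (13). $\square$

## 6 Final Remarks

M-stationarity and signed M-stationarity hold at local minimizers under the same constraint qualification, and they differ by one half-axis. For affine instances, the first can be reached by ordinary local search. The second requires the full strength of local search with a fixed point oracle. Unless $\mathrm{PPAD}\subseteq\mathrm{PLS}$, no choice of polynomial-time neighbourhood and merit function removes this difference.

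By the implications proved in [10], the hard instances also satisfy MPVC-ZCQ, MPVC-KTCQ, MPVC-ACQ and MPVC-GCQ. The remaining condition, MPVC-LICQ, cannot be added unless $\mathrm{PPAD}\subseteq\mathrm{PLS}$. If it holds at all feasible points, then $\Lambda(x)$ has at most one element. Testing $\beta=\emptyset$ and $\beta=I_{00}$ in Section 3 then yields KKT multipliers or a better branch, without an oracle.

The reduction uses coefficients of exponential magnitude and concerns exact stationarity. It does not settle the complexity of approximate signed M-stationarity for well-scaled data and inverse polynomial accuracy.
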